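# Optimal classification from the degrees in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classes of a Stochastic Block Model can sometimes be recovered from the degrees alone. Channarond, Daudin and Robin (2012) proved this with an error bound of order $ne^{-n\delta^2/8}$, where $\delta$ is the smallest gap between mean normalized degrees. We give an algorithm which needs neither the parameters nor the number of classes, and bound its probability of making any mistake by the overlap of the degree distributions. When the connection probabilities are comparable and bounded away from one, this bound is optimal among all degree-based methods, up to a constant factor and a remainder smaller than any power of $1/n$. This yields a necessary and sufficient condition for consistency, in sparse and dense graphs, with any number of classes of expected size at least $\ln^4 n$. In terms of $\delta$, the exponent $1/8$ becomes $1/2$, which cannot be improved even if the whole graph is observed.

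## 1 Introduction

Many social and biological networks are so large that only simple summaries of them can be analyzed. The simplest is the list of the degrees, and it is natural to ask how much of the structure of the network it retains.

We study this question in the Stochastic Block Model (SBM) of Holland, Laskey and Leinhardt (1983). Each of $n$ nodes belongs to one of $Q$ hidden classes, and the probability of an edge is determined by the classes of its endpoints. Snijders and Nowicki (1997) used the degrees to separate two classes. Channarond, Daudin and Robin (2012) treated any known $Q$ with the Largest Gaps (LG) algorithm, which cuts the sorted degrees at their $Q-1$ largest gaps. The proof of their main theorem gives

$$P(\text{LG makes a mistake})\le 2ne^{-n\delta^2/8}+Q(1-\alpha_0)^n, \tag{1}$$

where $\delta$ is the smallest gap between the mean normalized degrees of two classes and $\alpha_0$ is the smallest class proportion. The first term vanishes when $\liminf\delta\sqrt{n/\ln n}>2\sqrt2$. Brault and Channarond (2016) adapted LG to the latent block model with unknown numbers of classes. With the best tuning, their bound has the same exponent $1/8$.

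The closest work is that of Davison and Ward (2026) on aggregated relational data, of which degrees are a special case. They find the exact recovery threshold when $Q$ is fixed and known and the connection probabilities are of order $\ln n/n$. For the SBM, their error bound is $O((\ln n)^{-1/2})$. For growing $Q=n^{o(1)}$ they prove impossibility results, without a matching recovery result. Their model also allows degree corrections and several counts per node, which we do not consider.

Our purpose is to find the best error probability that the degrees allow for given parameters. We show that it is of the order of one quantity, the overlap, and that a single algorithm attains it. The number of classes is unknown and may grow like a power of $n$. The classes may be very unbalanced, and the mean degrees may have any order from $(\ln\ln n)^2$ to $n$.

Two principles are borrowed from the case where the whole graph is observed. First, exact recovery is governed by a test on a single node (Abbe and Sandon, 2015; Mossel, Neeman and Sly, 2016). Second, a rough classification can be refined by a likelihood step (Gao et al., 2017; see Zhou, 2026, for a constant-factor comparison with an oracle). With degrees alone, each principle meets an obstacle. The far tails of each class must be estimated without access to the connection matrix. Moreover the degrees are dependent, so the label of a node might be revealed by the degrees of the others.

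Section 2 describes the algorithm and states the results. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 returns to the LG algorithm. Two computations are left to the appendices.

## 2 The Stochastic Block Model

### 2.1 Model

The labels $Z_1,\dots,Z_n\in[Q]=\{1,\dots,Q\}$ are independent with law $\alpha=(\alpha_q)$. Given $Z$, the edges $X_{ij}=X_{ji}$, $i<j$, are independent Bernoulli variables with parameters $\pi_{Z_iZ_j}$. All of $Q$, $\alpha$ and $\pi$ may depend on $n$. Let $D_i=\sum_{j\ne i}X_{ij}$, let $N_q$ be the size of class $q$, and set

$$\bar\pi_q=\sum_r\alpha_r\pi_{qr},\qquad \sigma_q^2=\sum_r\alpha_r\pi_{qr}(1-\pi_{qr}),$$

$$\delta=\min_{q\ne r}|\bar\pi_q-\bar\pi_r|,\qquad \alpha_0=\min_q\alpha_q,\qquad L=\ln n.$$

A classifier returns a partition of $[n]$, and it *errs* if this is not the partition induced by $Z$. It is *consistent* if its error probability tends to zero. It is *degree-based* if it is a function of $D=(D_1,\dots,D_n)$ and of independent randomness. A degree-based classifier may depend on $Q$, $\alpha$ and $\pi$.

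### 2.2 Degree distribution

Given $Z$, the degrees in class $q$ have a common mass function $p_q$, with mean $\mu_q$ and variance $v_q$. Let $\lambda_q(d)=N_qp_q(d)$, with $\lambda_q=0$ for an empty class.

**Definition.** The *overlap* and its truncated mean are

$$R=\sum_{d\ge0}\Big(\sum_q\lambda_q(d)-\max_q\lambda_q(d)\Big),\qquad r_n=\mathbb E\min(1,R).$$

Thus $R$ is the expected number of mistakes of the best map from degrees to labels:

$$R=\min_{g:\mathbb N\to[Q]}\mathbb E\big(\#\{i:g(D_i)\ne Z_i\}\mid Z\big). \tag{2}$$

**Assumptions.** Fix $K\ge2$.

- **(A1)** $n\alpha_0\ge L^4$.
- **(A2)** For all $q$, $n\bar\pi_q\ge(\ln L)^2$ and $\sigma_q^2\ge\bar\pi_q/K$.
- **(A3)** For some $\rho\ge(\ln L)^2/n$ and all $q,r$, $\ \rho\le\pi_{qr}\le\min(K\rho,1-1/K)$.

The second part of (A2) holds whenever all $\pi_{qr}\le1-1/K$, so (A3) implies (A2).

We also fix an arbitrary $A\ge1$. Positive constants $c,C$ depend only on fixed quantities such as $K$ and $A$. In Sections 3 and 4, $n$ is large in terms of these quantities, and the terms $o(1)$ are uniform in everything else. Under (A1), the Chernoff bound gives

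$$P(\mathcal N^c)\le2ne^{-cL^4},\qquad\text{where }\ \mathcal N=\{n\alpha_q/2+1\le N_q\le2n\alpha_q\text{ for all }q\}. \tag{3}$$

#### Sums of Bernoulli variables

Let $p$ be the law of a sum of independent Bernoulli variables with parameters $t_j$, with mean $\mu$ and variance $v>0$. We use four classical facts. See Pitman (1997) for the first two.

- **(F1)** The sequence $p$ is log-concave with no internal zeros, and its modes are within distance $1$ of $\mu$ (Darroch, 1964).
- **(F2)** $\sup_d|\sqrt v\,p(d)-\Phi'((d-\mu)/\sqrt v)|\le C/\sqrt v$, where $\Phi'$ is the standard normal density and $C$ is universal (Platonov's bound).
- **(F3)** $p(\{d:|d-\mu|\ge x\sqrt v\})\le2\exp\big(-x^2/(2+x/\sqrt v)\big)$ for $x>0$ (Bernstein's inequality).
- **(F4)** $\sup_d|p(d)-e^{-\mu}\mu^d/d!|\le\sum_jt_j^2$ (Le Cam, 1960).

#### A concentration inequality for functions of the degrees

Each edge affects only two degrees. The inequality of Finner (1992) therefore gives, for nonnegative functions $f_i$,

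$$\mathbb E\Big(\prod_if_i(D_i)\Bigm|Z\Big)\le\prod_i\mathbb E\big(f_i(D_i)^2\mid Z\big)^{1/2}.$$

Applied to exponentials, it shows that Chernoff bounds for independent variables remain valid with the exponent halved, as in Gavinsky et al. (2015). In particular, if $|f_i|\le1$ and $a$ is fixed, Bernstein's inequality gives, with conditional probability at least $1-n^{-a}$,

$$\Big|\sum_i\big[f_i(D_i)-\mathbb E(f_i(D_i)\mid Z)\big]\Big|\le C\Big(L\sum_i\mathbb E(f_i(D_i)^2\mid Z)\Big)^{1/2}+CL. \tag{4}$$

### 2.3 Isolated Peaks Algorithm

A gap depends on only two nodes. The Isolated Peaks (IP) algorithm instead locates the bulk of each class and extrapolates its tails from two moments. Define, with $0\ln0=0$ and $0^0=1$,

$$h(x,\mu)=x\ln\frac x\mu-x+\mu,\qquad\psi(d;\mu,v)=\sqrt{\frac\mu v}\,\exp\Big(-\frac\mu vh(d,\mu)\Big),\qquad\kappa(d)=\frac{e^{-d}d^d}{d!}.$$

The product $\kappa\psi$ is the unnormalized double Poisson density of Efron (1986).

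For an interval of integers $I$ of cardinality $|I|$, let $H(I)=\#\{i:D_i\in I\}$ and call $I^\pm=I\pm|I|$ its *flanks*. Put $\varepsilon=1/\ln L$ and $w=2\sqrt{\ln L}$. We say that $I$ is *isolated* if

$$H(I)\ge L^2\quad\text{and}\quad H(I^-)+H(I^+)\le\varepsilon H(I).$$

#### Algorithm

1. Scan the integer intervals in $[0,4n]$ whose cardinality is a power of two, by increasing cardinality. Keep each isolated interval that is disjoint from those already kept. Let $\widehat Q$ be the number kept.
2. For the $q$-th kept interval, compute the empirical mean $m$ and standard deviation $s$ of the degrees in it. Let $\widehat N_q$, $\widehat\mu_q$ and $\widehat v_q$ be the number, mean and variance of the degrees in $[m-ws,m+ws]$.
3. Assign node $i$ to an index $q$ maximizing $\widehat N_q\,\psi(D_i;\widehat\mu_q,\widehat v_q)$.

If one of these quantities is undefined, return a single class. With cumulative sums, the cost is $O(n\ln n+n\widehat Q)$ once the degrees are known.

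### 2.4 Main results

Let $E_n$ be the event that IP errs.

**Theorem 2.1.** *Under (A1) and (A2), for $n\ge n_0(K,A)$,*

$$P(E_n)\le3r_n+n^{-A}.$$

**Theorem 2.2.** *There is $c_K>0$ such that, under (A1) and (A3) and for $n\ge n_0(K,A)$, every degree-based classifier errs with probability at least*

$$c_K\,r_n-n^{-A}.$$

*If moreover $R\to\infty$ in probability, its error probability tends to one.*

Together, the two theorems give the following characterization.

**Corollary 2.3.** *Under (A1) and (A3), a consistent degree-based classifier exists if and only if $r_n\to0$, and in that case IP is consistent. Moreover, for large $n$,*

$$P(E_n)\le C_K\inf P(\text{the classifier errs})+n^{-A},$$

*where the infimum is over all degree-based classifiers, including those that know $Q$, $\alpha$ and $\pi$.*

#### Convergence rates

We now take $Q\ge2$ and express the upper bound in the terms of (1).

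**Proposition 2.4.** *Assume (A1).*

*(a) Under (A2), for $n\ge n_0(K,A)$, $\ P(E_n)\le6ne^{-(n-1)\delta^2/2}+n^{-A}$.*

*(b) Let $\pi$ be arbitrary. Fix $\gamma<1/2$ and $\eta\in(0,1)$ with $2\gamma(1+\eta)<1$. Add independent $\mathcal B(\lceil\eta n\rceil,1/2)$ variables to the degrees before running IP. Then, for $n\ge n_0(\gamma,\eta,A)$, the error probability is at most $6ne^{-\gamma n\delta^2}+n^{-A}$.*

*Hence, under (A1) alone and with $Q$ unknown, $\liminf\delta\sqrt{n/\ln n}>\sqrt2$ suffices for consistent classification.*

*Proof.* (a) Given only $Z_i=q$, $D_i$ has law $\mathcal B(n-1,\bar\pi_q)$. In (2), take the map selecting the nearest $(n-1)\bar\pi_q$. Hoeffding's inequality gives $r_n\le\mathbb ER\le2ne^{-(n-1)\delta^2/2}$.

(b) Section 3.4 shows that Theorem 2.1 holds for the perturbed degrees and their overlap without (A2). By the same argument as in (a), this overlap has expectation at most

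$$2n\exp\Big(-\frac{(n-1)^2\delta^2}{2(n-1+\lceil\eta n\rceil)}\Big)\le2ne^{-\gamma n\delta^2}.\qquad\square$$

Above logarithmic degree, and for classes that are not too small, the threshold is explicit.

**Proposition 2.5.** *Assume (A3), $n\rho/L\to\infty$, $\alpha_0=n^{-o(1)}$ and*

$$\sqrt{\frac nL}\,\min_{q\ne r}\frac{|\bar\pi_q-\bar\pi_r|}{\sigma_q+\sigma_r}\longrightarrow b\in(0,\infty).$$

*Then $\ln R/\ln n\to1-b^2/2$ in probability. Thus IP is consistent if $b>\sqrt2$, and every degree-based classifier errs with probability tending to one if $b<\sqrt2$.*

The proof is in Appendix B. It follows that the constants in Proposition 2.4 are optimal.

**Proposition 2.6.** *Let $\alpha=(1/2,1/2)$, $\pi_{11}=1/2-\delta$, $\pi_{12}=1/2$ and $\pi_{22}=1/2+\delta$, with $\delta=b\sqrt{L/n}$ and $b>0$ fixed. Consider any classifier that observes the whole graph. Its error probability tends to one if $b<\sqrt2$, and is at least $n^{1-o(1)}e^{-n\delta^2/2}$ otherwise.*

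*Proof.* Here $\bar\pi_2-\bar\pi_1=\delta$ and $\sigma_1+\sigma_2\to1$. Moreover $\operatorname{logit}\pi_{qr}=\beta_q+\beta_r$, with $\beta_2=-\beta_1=\frac12\operatorname{logit}(1/2+\delta)$. Given $Z$, the probability of a graph is therefore proportional to $\exp(\sum_i\beta_{Z_i}D_i)$, as in the $\beta$-model (Chatterjee, Diaconis and Sly, 2011). Given $(Z,D)$, the graph is uniform among those with degrees $D$. Every classifier can thus be simulated by a degree-based one. Apply Proposition 2.5 and Theorem 2.2, with $A>b^2$. $\square$

## 3 Consistency proof of the IP algorithm

### 3.1 Shape of the degree distribution

Call the law of a sum of at most $2n$ independent Bernoulli variables *regular* if each parameter value occurs at least $L^4/2$ times, and

$$\mu\ge(\ln L)^2/2,\qquad v\ge\mu/(4K).$$

For such a law, $w=o(\sqrt v)$. On $\mathcal N$, $\mu_q$ and $v_q$ are within a factor $2$ of $n\bar\pi_q$ and $n\sigma_q^2$. So under (A1) and (A2), every $p_q$ is regular on $\mathcal N$.

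The next lemma, proved in Appendix A, explains why two moments are enough.

**Lemma 3.1.** *Let $p$ be regular, let $J(x)=(\mu/v)h(x,\mu)$, and fix $a>0$. Then $p(\{d:J(d)>aL\})\le3n^{-a}$. Uniformly over the integers $d\ge0$ with $J(d)\le aL$,*

$$p(d)=(1+o(1))\,\kappa(d)\,\psi(d;\mu,v).$$

If $|d-\mu|=o(\mu)$, Taylor's and Stirling's formulas give

$$J(d)=(1+o(1))\frac{(d-\mu)^2}{2v},\qquad\kappa(d)\sqrt{\mu/v}=(1+o(1))\frac{\Phi'(0)}{\sqrt v}. \tag{5}$$

Since $(1.2w)^2/2=2.88\ln L$, we deduce that

$$p(d)\ge L^{-3}v^{-1/2}\qquad\text{whenever }|d-\mu|\le1.2w\sqrt v. \tag{6}$$

Until the end of the proof of (12) below, we condition on $Z$ and assume that **every $p_q$ is regular, every $N_q\ge L^4/2$, and $R\le1$**. Choose a mode $m_q$ of $p_q$ and define the window

$$W_q=\{d\in\mathbb Z:|d-\mu_q|\le1.1w\sqrt{v_q}\}\subset[0,4n].$$

**Lemma 3.2.** *The windows are disjoint, and $\sum_{r\ne q}\lambda_r(W_q)\le1$ for all $q$.*

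*Proof.* It suffices to show that $\lambda_q(d)>\lambda_r(d)$ for all $d\in W_q$ and $r\ne q$, since the sum is then at most $R$. Suppose instead that $\lambda_r(d)\ge\lambda_q(d)$. By (6), $\lambda_q\ge L/(2\sqrt{v_q})$ at all integers within $\sqrt{v_q}$ of $d$.

- If $|m_r-d|\ge\sqrt{v_q}$, unimodality gives $\lambda_r\ge\lambda_r(d)\ge L/(2\sqrt{v_q})$ at those of these integers that lie between $d$ and $m_r$.
- Otherwise $\mu_r=(1+o(1))\mu_q$, so $c\le v_r/v_q\le C$. All these integers are then within $w\sqrt{v_r}$ of $\mu_r$, and (6) gives $\lambda_r\ge cL/\sqrt{v_q}$ on them.

In both cases $\min(\lambda_q,\lambda_r)\ge cL/\sqrt{v_q}$ on at least $\sqrt{v_q}$ integers. Hence $R\ge cL>1$, a contradiction. $\square$

### 3.2 A favorable event for the algorithm

Write $\lambda=\sum_q\lambda_q$ and $U_q(d)=(d-\mu_q)/\sqrt{v_q}$. Let $\mathcal G$ be the event on which the following two properties hold. For every integer interval $I$,

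$$\lambda(I)/2-CL\le H(I)\le2\lambda(I)+CL. \tag{7}$$

For every $q$, every interval $I\subset W_q$ and $k\in\{0,1,2\}$,

$$\Big|\frac1{N_q}\sum_{i:D_i\in I}U_q(D_i)^k-\sum_{d\in I}p_q(d)U_q(d)^k\Big|\le L^{-4/3}. \tag{8}$$

**Lemma 3.3.** *For a suitable $C$, $P(\mathcal G^c\mid Z)\le n^{-A-1}$.*

*Proof.* The degrees lie in $[0,2n]$, so there are $O(n^3)$ inequalities to check. Inequality (7) follows from (4) with $f_i=\mathbf 1_I$.

For (8), take $f_i=\mathbf 1_IU_q^k/(1.1w)^k$. By Lemma 3.2, $\sum_i\mathbb E(f_i(D_i)^2\mid Z)\le N_q+1$, and the other classes contribute at most $1$ in absolute value to the mean of $\sum_if_i(D_i)$. So (4) bounds the left side of (8) by

$$Cw^2\big(\sqrt{L/N_q}+L/N_q\big)\le Cw^2L^{-3/2}\le L^{-4/3}.$$

A union bound with $a=A+5$ concludes. $\square$

### 3.3 Estimation of the number of classes and of the moments

**Proposition 3.4.** *On $\mathcal G$, $\widehat Q=Q$. After renumbering, the $q$-th kept interval $I$ satisfies $I\subset W_q$ and $p_q(I)=1-O(\varepsilon)$.*

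*Proof.* **1. Every isolated interval contains some $m_q$.** Suppose that $I$ contains none. Consider a class with $m_q$ to the right of $I$.

- If $m_q\notin I^+$, monotonicity gives $p_q(I)\le p_q(I^+)$.
- If $m_q\in I^+$, then $I^+$ contains at least $\min(|I|,\sqrt{v_q})$ integers within $\sqrt{v_q}$ of $m_q$. By (F2), $p_q(I^+)\ge c\min(1,|I|/\sqrt{v_q})$, while $p_q(I)\le C\min(1,|I|/\sqrt{v_q})$.

Modes to the left are treated symmetrically. Summing over classes gives $\lambda(I)\le C(\lambda(I^-)+\lambda(I^+))$. If $I$ were isolated, (7) would give $H(I)\le C\varepsilon H(I)+CL$. This contradicts $H(I)\ge L^2$.

**2. Every class has a short isolated interval.** Let $u=(\ln L)^{1/4}$, so that $u=o(w)$. Choose an interval $I_q$ containing all integers within $u\sqrt{v_q}$ of $\mu_q$, whose cardinality is a power of two not exceeding $5u\sqrt{v_q}$. This interval and its flanks lie in $W_q$. By (F3), $p_q(I_q^c)\le2e^{-u^2/3}=o(\varepsilon)$. By (8) with $k=0$, $H(I_q)=(1+o(1))N_q$ and the flanks contain $o(\varepsilon N_q)$ degrees. So $I_q$ is isolated.

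**3. Exactly one interval is kept per class.** We show by induction that each kept interval $I$ satisfies $m_q\in I$ and $|I|\le|I_q|$ for some $q$. This implies $I\subset W_q$.

Let $I$ be the next kept interval. By part 1 it contains some $m_q$. The intervals kept earlier do not contain $m_q$, so they lie in other windows and miss $I_q$. If $|I_q|<|I|$, then $I_q$ would have been kept earlier, which is impossible because $m_q\in I_q$. This completes the induction.

Likewise, if no kept interval contained $m_q$, all of them would miss $I_q$, and $I_q$ would have been kept. As the kept intervals are disjoint and so are the windows, the correspondence is one to one.

**4. A kept interval contains most of its class.** Let $I\subset W_q$ be kept and put $a_k=p_q(I+k|I|)$ for $k\in\mathbb Z$. By (7), Lemma 3.2 and $H(I)\ge L^2$,

$$N_qa_0\ge H(I)/3,\qquad N_q(a_{-1}+a_1)\le2\varepsilon H(I)+CL\le3\varepsilon H(I).$$

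The map $x\mapsto p_q(I+x)$ is a convolution of log-concave sequences, so $(a_k)$ is log-concave. Hence $a_k\le(9\varepsilon)^{|k|}a_0$. Since $\sum_ka_k=1$, we get $a_0=1-O(\varepsilon)$. $\square$

**Proposition 3.5.** *On $\mathcal G$, for all $q$,*

$$\Big|\frac{\widehat N_q}{N_q}-1\Big|+\frac{|\widehat\mu_q-\mu_q|}{\sqrt{v_q}}+\Big|\frac{\widehat v_q}{v_q}-1\Big|\le CL^{-5/4}. \tag{9}$$

*Proof.* By (F3), $\sum_dp_q(d)U_q(d)^6\le C$. For $I\subset W_q$ and $k\le2$, Hölder's inequality then gives $\sum_{d\notin I}p_q(d)|U_q(d)|^k\le Cp_q(I^c)^{2/3}$. Put $t=p_q(I^c)^{2/3}+L^{-4/3}$. When $t=o(1)$, (8) shows that the number, mean and variance of the degrees in $I$ are

$$N_q(1+O(t)),\qquad\mu_q+O(t\sqrt{v_q}),\qquad v_q(1+O(t)). \tag{10}$$

This applies to intervals chosen from the data, because (8) holds for all intervals at once.

For the kept interval, (10) gives $m=\mu_q+o(\sqrt{v_q})$ and $s=(1+o(1))\sqrt{v_q}$. The integers of $[m-ws,m+ws]$ therefore lie in $W_q$ and include all those within $0.99w\sqrt{v_q}$ of $\mu_q$. By (F3), the remaining mass is at most $L^{-1.9}$. Apply (10) again, now with $t=O(L^{-5/4})$. $\square$

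### 3.4 Upper bound on the error probability (proof of Theorem 2.1)

Let $J_q=(\mu_q/v_q)h(\cdot,\mu_q)$ and $\widehat J_q=(\widehat\mu_q/\widehat v_q)h(\cdot,\widehat\mu_q)$. Omitting the index $q$,

$$h(d,\widehat\mu)-h(d,\mu)=(d-\mu)\ln(\mu/\widehat\mu)+h(\mu,\widehat\mu).$$

On $\mathcal G$, (9) gives $|\ln(\mu/\widehat\mu)|\le CL^{-5/4}/\sqrt\mu$, $\ h(\mu,\widehat\mu)\le CL^{-5/2}$ and $\widehat\mu/\widehat v=(1+O(L^{-5/4}))\mu/v$. The inequality $h(d,\mu)\ge(\sqrt d-\sqrt\mu)^2$ gives $|d-\mu|\le C\sqrt\mu\,(1+h(d,\mu))$. Since $1\le\mu/v\le4K$, we obtain

$$|\widehat J_q(d)-J_q(d)|\le CL^{-5/4}(1+J_q(d))\qquad\text{for all }d\ge0. \tag{11}$$

By Lemma 3.1, with probability at least $1-3n^{-A-1}$ every node satisfies $J_{Z_i}(D_i)\le(A+2)L$. Suppose that this holds together with $\mathcal G$, and that a node of class $q$ and degree $d$ is assigned to $r\ne q$.

Comparing the two scores gives $\widehat J_r(d)\le\widehat J_q(d)+L+C$, so $J_r(d)\le(A+4)L$ by (11). By Lemma 3.1, (9) and (11), the two scores multiplied by $\kappa(d)$ equal $(1+o(1))\lambda_q(d)$ and $(1+o(1))\lambda_r(d)$. Hence $(q,d)$ belongs to

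$$\mathcal M=\Big\{(q,d):\lambda_q(d)\le2\max_{r\ne q}\lambda_r(d)\Big\}.$$

This set depends only on $Z$. The expected number of nodes with $(Z_i,D_i)\in\mathcal M$ is $\sum_{\mathcal M}\lambda_q(d)$. Choose one maximizer of $\lambda_q(d)$ for each $d$. The chosen maximizers contribute at most $2R$ to this sum, and the other indices at most $R$. Therefore

$$P(E_n\mid Z)\le3R+4n^{-A-1}. \tag{12}$$

When $R>1$ we bound the conditional probability by $1=\min(1,R)$. Taking expectations and using (3) proves Theorem 2.1. $\square$

**Perturbed degrees.** The proof of (12) used only the regularity of the laws, the class sizes and (4). In the setting of Proposition 2.4(b), each added variable affects one degree, so (4) still holds. The perturbed laws satisfy $\eta n/2\le\mu_q\le2n$ and $v_q\ge\eta n/4$. On $\mathcal N$ they are thus regular with $K=2/\eta$, whatever $\pi$ is. This proves the extension used in Proposition 2.4.

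## 4 Lower bound for degree-based classifiers

We assume (A1) and (A3). Write $P_z=P(\cdot\mid Z=z)$ and $f(z,x)=P(Z=z,D=x)$. Write $z'\sim z$ if the two labelings differ at exactly one node. All graphs have positive probability under every $P_z$.

### 4.1 Changing one label

The posterior weight of the neighbors of the true labeling, relative to its own weight, is

$$S=\sum_{z'\sim Z}\frac{f(z',D)}{f(Z,D)}.$$

**Lemma 4.1.** *If $E$ is the error event of a degree-based classifier, then $\mathbb E(S\,\mathbf 1_{\mathcal N\cap E^c})\le P(E)$.*

*Proof.* By conditioning on its randomness, we may take the classifier deterministic. The expectation is then the sum of $f(z',x)$ over the triples $(x,z,z')$ such that $z\in\mathcal N$ induces the partition returned on input $x$, and $z'\sim z$.

The classes of $z$ have at least three nodes. So $z'$ induces a different partition, and the classifier errs at $(z',x)$. Also, two distinct labelings in $\mathcal N$ with the same partition differ at three nodes or more, and have no common neighbor. Each pair $(z',x)$ is thus counted at most once. $\square$

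### 4.2 Information carried by the other degrees

We now show that, once $D_i$ is known, the other degrees cannot reveal the label of $i$. Put $d_0=8K^2n\rho$. The proof extracts fair coins from the edges, in the manner of the Bernoulli part decomposition of McDonald (1979).

**Proposition 4.2.** *Let $z$ and $z'$ differ only at node $i$, and let $d\le\min(d_0,n-1)$. For every set $B$ of degree sequences,*

$$P_z(D\in B\mid D_i=d)\le C\,P_{z'}(D\in B\mid D_i=d)^{1/4}+o(1),$$

*where $C$ depends only on $K$.*

*Proof.* Let $\Delta$ be the degree vector of the graph with node $i$ removed. Its law is the same under $P_z$ and $P_{z'}$. Let $u=\sum_{l=1}^k(e_{a_l}-e_{b_l})$, where the $e_j$ are coordinate vectors, the $2k$ nodes $a_l,b_l\neq i$ are distinct, and $k\le d_0$.

**1.** Suppose first that $2k\le(n+1)/2$. We prove that, for every set $B'$,

$$P(\Delta+u\in B')\le C\,P(\Delta\in B')^{1/2}+o(1). \tag{13}$$

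There are $n'\ge n/3$ nodes $j\ne i$ outside the support of $u$. For each such $j$ and each $l$, the pair $(X_{ja_l},X_{jb_l})$ takes each of the values $(1,0)$ and $(0,1)$ with probability at least $\rho/K$. We can therefore generate it as follows. With probability $2\rho/K$ it is declared *free* and drawn uniformly from these two values. Otherwise it is drawn from the residual law.

The numbers $M_l$ of free pairs with index $l$ are independent with law $\mathcal B(n',2\rho/K)$. Condition on which pairs are free and on all the other edges. A free pair always contributes $1$ to the degree of $j$, so

$$\Delta=\Delta_0+\sum_lY_l(e_{a_l}-e_{b_l}),$$

where $\Delta_0$ is fixed and the $Y_l\sim\mathcal B(M_l,1/2)$ are independent. Adding $u$ increases each $Y_l$ by one.

Unconditionally, the probability that $Y_l=M_l$ for some $l$ is at most $k(1-\rho/K)^{n'}\le d_0e^{-n\rho/(3K)}=o(1)$. Since $\binom M{y-1}/\binom My=y/(M-y+1)$,

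$$P(\Delta+u\in B')\le\mathbb E\Big(\mathbf 1_{\Delta\in B'}\prod_l\frac{Y_l}{M_l-Y_l+1}\Big)+o(1). \tag{14}$$

For fixed $M$, let $Y\sim\mathcal B(M,1/2)$ and $Y'=M-Y$. The same ratio of binomial coefficients gives

$$\mathbb E\Big[\Big(\frac Y{M-Y+1}\Big)^2\Big]=\mathbb E\Big[\frac{Y+1}{M-Y};\,Y<M\Big]=(M+1)\,\mathbb E\Big[\frac1{Y'};\,Y'\ge1\Big]-1+2^{-M}.$$

For $y\ge1$ we have $\frac1y\le\frac1{y+1}+\frac3{(y+1)(y+2)}$. Moreover

$$\mathbb E\frac1{Y'+1}\le\frac2{M+1},\qquad\mathbb E\frac1{(Y'+1)(Y'+2)}\le\frac4{(M+1)(M+2)}.$$

The second moment above is thus at most $1+13/(M+1)$. As $\mathbb E[1/(M_l+1)]\le3K/(2n\rho)$, the product in (14) has second moment at most $\exp(20Kk/(n\rho))\le e^{160K^3}$. The Cauchy–Schwarz inequality gives (13).

**2.** In general $k\le(n-1)/2$. Split $u$ into two vectors with at most $\lceil k/2\rceil$ pairs each. Both satisfy the condition of part 1, and two applications of (13) give

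$$P(\Delta+u\in B')\le C\,P(\Delta\in B')^{1/4}+o(1). \tag{15}$$

**3.** Given $D_i=d$, the other degrees are $\Delta+\xi$ under $P_z$ and $\Delta+\xi'$ under $P_{z'}$. Here $\xi$ and $\xi'$ are random binary vectors with $d$ ones, independent of $\Delta$. Let $B_d$ be the section of $B$ at $x_i=d$. For fixed values of $\xi$ and $\xi'$, apply (15) with $u=\xi-\xi'$ and $B'=B_d-\xi'$. Averaging over $\xi$ and $\xi'$ and using Jensen's inequality concludes. $\square$

### 4.3 Lower bound on the error probability (proof of Theorem 2.2)

Fix $z\in\mathcal N$, and let $g(d)$ maximize $\lambda_q(d)$ over $q$. Define

$$\chi_i=\mathbf 1\{g(D_i)\ne z_i,\ D_i\le d_0\},\qquad G=\sum_i\chi_i,\qquad\nu=\mathbb E_zG.$$

**Mean of $G$.** Let $N_*$ be the largest class size. Since $\mu_q\le Kn\rho\le d_0/e^2$, the Chernoff bound gives $P_z(D_i>d_0)\le e^{-d_0}$. The terms $d>d_0$ therefore contribute at most $(n-N_*)e^{-d_0}$ to $R$.

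On the other hand, $1-\pi_{qr}\ge\exp(-\pi_{qr}/(1-\pi_{qr}))\ge e^{-K^2\rho}$. So the term $d=0$ contributes at least $(n-N_*)e^{-K^2n\rho}$, which is no smaller. Hence $\nu\ge R/2$.

**Variance of $G$.** Let $c_{ij}$ be the covariance of $\chi_i$ with the standardized version of $X_{ij}$. Given $X_{ij}$, the variables $\chi_i$ and $\chi_j$ are independent, so their covariance is $c_{ij}c_{ji}$. Bessel's inequality gives $\sum_{j\ne i}c_{ij}^2\le\operatorname{Var}_z\chi_i$. Consequently

$$\operatorname{Var}_zG\le2\sum_i\operatorname{Var}_z\chi_i\le2\nu.$$

**From $G$ to $S$.** Suppose that $\chi_i=1$. Put $d=D_i$, $q=z_i$ and $r=g(d)$, and let $z'$ be $z$ with the label of $i$ changed to $r$. For $x$ with $x_i=d$,

$$\frac{f(z',x)}{f(z,x)}=\frac{\alpha_rP_{z'}(D_i=d)}{\alpha_qp_q(d)}\,\ell_i(x),\qquad\text{where }\ \ell_i(x)=\frac{P_{z'}(D=x\mid D_i=d)}{P_z(D=x\mid D_i=d)}.$$

The law of $D_i$ under $P_{z'}$ is obtained from $p_r$ by replacing one parameter $\pi_{rq}$ with $\pi_{rr}$. By (A3), $P_{z'}(D_i=d)\ge p_r(d)/K$. On $\mathcal N$ we have $\alpha_r/\alpha_q\ge N_r/(4N_q)$. The factor in front of $\ell_i$ is thus at least $\lambda_r(d)/(4K\lambda_q(d))\ge1/(4K)$.

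For $t>0$, let $G_t$ count the nodes with $\chi_i=1$ and $\ell_i(D)\ge t$. By the definition of $\ell_i$, $P_{z'}(\ell_i(D)<t\mid D_i=d)\le t$. Proposition 4.2 now gives

$$S\ge\frac{tG_t}{4K},\qquad\mathbb E_z(G-G_t)\le\omega\nu,\qquad\text{with }\ \omega=Ct^{1/4}+o(1). \tag{16}$$

**First assertion.** Choose $t=t(K)$ so that $\omega\le1/2$ for large $n$. By the Cauchy–Schwarz inequality, when $\nu>0$,

$$P_z(G_t\ge1)\ge\frac{(\mathbb E_zG_t)^2}{\mathbb E_zG^2}\ge\frac{\nu^2/4}{\nu^2+2\nu}\ge\frac{\min(1,R)}{24}.$$

If $\nu=0$ then $R=0$, and the final bound is trivial. Averaging over $z$ and using Lemma 4.1,

$$\frac{r_n-P(\mathcal N^c)}{24}\le P\Big(\mathcal N\cap\Big\{S\ge\frac t{4K}\Big\}\Big)\le\Big(1+\frac{4K}t\Big)P(E).$$

With (3), this proves the first assertion.

**Second assertion.** Chebyshev's and Markov's inequalities give $P_z(G<\nu/2)\le8/\nu$ and $P_z(G-G_t>\nu/4)\le4\omega$. Outside these two events, (16) gives $S\ge tR/(32K)$. Suppose that $R\to\infty$ in probability. Since $t$ is arbitrary, $S\to\infty$ in probability as well. For every $s>0$, Lemma 4.1 gives

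$$P(E^c)\le P(\mathcal N^c)+P(S<s)+1/s.$$

Hence $P(E^c)\to0$. $\square$

## 5 Comparison with the LG algorithm

### 5.1 A model where LG fails

Theorem 2.1 does not hold for LG. Take three equally likely classes and the diagonal matrix $\pi=\operatorname{diag}(L^2/n,\,2L^2/n,\,1/2)$. Assumptions (A1) and (A2) hold. Cutting the degrees at $L^2/2$ and $L^2$ in (2) gives $r_n\le2ne^{-cL^2}$, so IP is consistent.

With probability tending to one, the first two classes have all their degrees below $L^2$, and a gap of order $n$ separates them from the third. The third class is an Erdős–Rényi graph with parameter $1/2$. Its two largest degrees differ by more than $N_3^{1/4}$ with probability tending to one (Bollobás, 2001, Chapter 3). The two largest gaps then both exceed $L^2$, so LG merges the first two classes.

### 5.2 A bound without assumption on the class sizes

Proposition 2.4 requires (A1), and its remainder $n^{-A}$ dominates when $n\delta^2/L\to\infty$. In these cases too, the exponent in (1) can be raised.

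**Proposition 5.1.** *For all $n\ge3$ and all parameters with $Q\ge2$ and $\delta>0$,*

$$P(\text{LG errs})\le4n\exp\Big(-\frac{(n-1)\delta^2}{3+2\sqrt2}\Big)+Q(1-\alpha_0)^n.$$

*Proof.* Put $T_i=D_i/(n-1)$ and $t=\delta/(1+\sqrt2)$. Let $i_*$ be the first node in the class of $i$. Given $Z$, and for $i\ne i_*$, the difference $D_i-D_{i_*}$ has mean zero and is a sum of $2(n-2)$ independent variables of range $1$. By Hoeffding's inequality, each of the events $|T_i-T_{i_*}|\ge t$ and $|T_i-\bar\pi_{Z_i}|\ge t/\sqrt2$ has probability at most $2e^{-(n-1)t^2}$.

Suppose that none of them occurs and that no class is empty. The classes then occupy disjoint intervals, separated by more than $\delta-\sqrt2t=t$. Two consecutive values in one class lie weakly on the same side of $T_{i_*}$, so they differ by less than $t$. Hence LG is correct. $\square$

## 6 Conclusions

Under (A1) and (A3), the overlap determines whether the degrees identify the classes. It also gives the best error probability, up to a constant factor and a negligible remainder. The IP algorithm attains this probability while estimating only three numbers per class, so knowing $Q$, $\alpha$ and $\pi$ gains at most a constant factor.

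These results are asymptotic. The constants in the algorithm were chosen for the proofs and have not been tuned for graphs of moderate size. We do not claim that the power of $\ln n$ in (A1) is the best possible, and the lower bound is proved only under (A3).

## Appendix A. Proof of Lemma 3.1

Let $t_j$ be the Bernoulli parameters of $p$. Tilting $p$ by $e^{\theta d}$ gives the law $p^\theta$ with parameters $t_j(\theta)=t_je^\theta/(1-t_j+t_je^\theta)$. As $\theta$ ranges over $\mathbb R$, the mean $x=\sum_jt_j(\theta)$ increases through an open interval $(x_-,x_+)$.

Write $V(x)$ for the variance of the tilted law with mean $x$, and put $\varphi(x)=V(x)/x$. The function $V$ tends to zero at $x_\pm$, and $\varphi(\mu)=v/\mu\ge1/(4K)$. Let $\Gamma$ be the Cramér transform of $p$. Both $\Gamma$ and $J$ vanish at $\mu$ together with their first derivatives, and

$$\Gamma''(x)=\frac1{x\varphi(x)},\qquad J''(x)=\frac1{x\varphi(\mu)}. \tag{17}$$

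**1. The ratio $\varphi$ is nearly constant.** Let $t_*=\max_jt_j(\theta)$ and $F(x)=\sum_jt_j(\theta)^2$, so that $\varphi=1-F/x$. We have

$$0\le\frac{F(x)}x\le t_*,\qquad0\le F'(x)=\frac{2\sum_jt_j(\theta)^2(1-t_j(\theta))}{\sum_jt_j(\theta)(1-t_j(\theta))}\le2t_*.$$

Thus $|\varphi'(x)|\le2t_*/x$. Each parameter occurs at least $L^4/2$ times, so

$$t_*\le\min(1,2x/L^4)\le\sqrt{2x}/L^2. \tag{18}$$

Integration gives $|\varphi(x)-\varphi(\mu)|\le6|\sqrt x-\sqrt\mu|/L^2$.

Consider the interval $\mathcal X=\{x\ge0:J(x)\le aL\}$. Since $J(x)\ge h(x,\mu)\ge(\sqrt x-\sqrt\mu)^2$,

$$\varphi(x)=\varphi(\mu)\big(1+O(L^{-3/2})\big)\qquad\text{on }\mathcal X\cap(x_-,x_+). \tag{19}$$

As $V$ vanishes at $x_\pm$, the interval $\mathcal X$ cannot contain $x_+$, and it can contain $x_-$ only if $x_-=0$. Integrating (17) twice, and using continuity at $0$ if needed,

$$\Gamma(x)=J(x)+O(L^{-1/2})\qquad\text{on }\mathcal X. \tag{20}$$

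**2. Tails.** Each nonzero endpoint of $\mathcal X$ satisfies $J=aL$. By the Chernoff bound and (20), the mass beyond it is at most $(1+o(1))n^{-a}$. This proves the first claim.

**3. Point probabilities.** Let $d\ge1$ be an integer in $\mathcal X$, and choose $\theta$ so that $p^\theta$ has mean $d$. Then $p(d)=e^{-\Gamma(d)}p^\theta(d)$.

- If $d>L$, then $V(d)=d\varphi(d)\ge cL$. Fact (F2) and Stirling's formula give $p^\theta(d)=(1+o(1))\kappa(d)\varphi(d)^{-1/2}$.
- If $d\le L$, then (18) gives $F(d)\le2L^{-2}$ and $\varphi(d)=1+o(1)$. By (F4), $p^\theta(d)=\kappa(d)+O(L^{-2})$. As $\kappa(d)\ge cL^{-1/2}$, the same estimate holds.

Together with (19) and (20), this proves the second claim for $d\ge1$. If $0\in\mathcal X$, then $p(0)=e^{-\Gamma(0)}$ and $\kappa(0)=1$. By (18), $\varphi(x)\to1$ as $x\to0$, so (19) gives $\varphi(\mu)=1+o(1)$. The claim again follows from (20). $\square$

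## Appendix B. Proof of Proposition 2.5

Assumption (A1) holds for large $n$, and $Q\le1/\alpha_0=n^{o(1)}$. Up to one term, $\mu_q$ and $v_q$ are sums of $n$ independent variables in $[0,K\rho]$. By Hoeffding's inequality and a union bound, with probability tending to one, $\mathcal N$ holds and

$$\max_q\big(|\mu_q-n\bar\pi_q|+|v_q-n\sigma_q^2|\big)\le C\rho\sqrt{n(\ln Q+\sqrt L)}=o\big(\sqrt{n\rho L}\big).$$

On this event every $\mu_q$ and $v_q$ is of order $n\rho$, every $N_q$ is $n^{1-o(1)}$, and

$$\min_{q\ne r}\frac{|\mu_q-\mu_r|}{\sqrt{v_q}+\sqrt{v_r}}=(b+o(1))\sqrt L.$$

For fixed $b'\in(0,b)$, the intervals $\mu_q\pm b'\sqrt{Lv_q}$ are disjoint. Since $L=o(v_q)$, (2) and (F3) give $R\le n^{1-b'^2/2+o(1)}$.

Conversely, take a pair $q,r$ attaining the minimum. Some point $x$ between their means lies $(b+o(1))\sqrt L$ standard deviations from each. For integers $d$ within $\sqrt{n\rho}$ of $x$, Lemma 3.1 and (5) give

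$$\min(p_q(d),p_r(d))\ge(n\rho)^{-1/2}n^{-b^2/2-o(1)}.$$

Summing over these integers gives $R\ge n^{1-b^2/2-o(1)}$. The remaining assertions follow from Theorems 2.1 and 2.2. $\square$
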